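# The Size of Models in the Logic of Upper Probabilities

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far the small-model theorem for Halpern and Pucella's logic of upper probabilities can be improved. For satisfiable formulas that mention $k\ge 12$ events, the number of states needed in the worst case is exactly $\lfloor (k+1)^2/4\rfloor$. If the coefficients are integers bounded by a fixed $c\ge2$, the worst-case number of bits needed for a denominator is $\frac{k^2}{8}\log_2\frac k8+O(k^2/\log k)$. For formulas of $L$ symbols with $B$-bit coefficients, where each proposition and each coefficient is one symbol, a probability needs $\Theta(L^2\log L+LB)$ bits in the worst case, and a whole model needs $\Theta(L^4\log L+L^3B)$.

## 1 INTRODUCTION

A description of uncertainty can be much shorter than any model that fits it. Suppose that marbles come in $n$ colors and $n$ sizes. We are handed a bag in which all sizes are equally frequent and all marbles have the same color, which could be any of the $n$. For a marble drawn at random, each color then has upper probability 1 and each size has upper probability $1/n$. These are only $2n$ assessments, yet a model of them must contain all $n^2$ combinations of color and size. By contrast, $2n$ consistent assessments of a single probability measure can always be met on $2n+1$ states.

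Bounds on the size of models are the usual way to place a probabilistic logic in NP [Georgakopoulos, Kavvadias, and Papadimitriou 1988]. Write $|f|$ for the length of a formula and $\|f\|$ for the bit length of its largest coefficient. Fagin, Halpern, and Megiddo [1990] show that a satisfiable formula about one measure has a model with at most $|f|$ states, whose probabilities have $O(|f|\,\|f\|+|f|\log|f|)$ bits. Halpern and Pucella [2001, Theorem 5.1] show that a satisfiable formula about upper probabilities has a model with at most $|f|$ measures and $|f|^2$ states, whose probabilities have
$$O(|f|^2\|f\|+|f|^2\log|f|)$$
bits. The journal version [Halpern and Pucella 2002] gives the same bounds. Related small-model theorems appear in [Halpern and Pucella 2007; Kokkinis 2017]. We know of no earlier improvement of the bounds for upper probabilities, and of no matching lower bounds.

In this paper, we find the correct bounds. The marbles already suggest that the number of states is quadratic. We show that for $k\ge12$ events the worst case is exactly $\lfloor(k+1)^2/4\rfloor$. We then turn to precision. A satisfiable formula about $k$ events, with coefficients in $\{0,\pm1,\pm2\}$, can force an upper probability to be positive but at most
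$$\bigl((1+o(1))\,k/8\bigr)^{-k^2/8},$$
and both occurrences of 8 are optimal. In terms of length, the term $|f|^2\|f\|$ can be lowered to $|f|\,\|f\|$. After this change, a single family of formulas meets all three of Halpern and Pucella's bounds up to constant factors. Intuitively, an upper bound on probability constrains every measure in the model, so a linear system that is written once can be used many times.

Section 2 studies the number of states needed to realize given upper probabilities. Section 3 recalls the logic and transfers the result to it. Section 4 determines the precision required by $k$ events. Section 5 gives the bounds in terms of length and derives a quadratic lower bound on translations into the logic of a single measure.

## 2 REALIZING UPPER PROBABILITIES ON FEW STATES

We first fix some terminology. Logarithms are to base 2, and $[k]=\{1,\dots,k\}$. For a nonempty set $\mathcal P$ of probability measures, $\mathcal P^*(A)=\sup_{\mu\in\mathcal P}\mu(A)$.

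Let $X$ be a finite set with subsets $A_1,\dots,A_k$. A vector $v\in\mathbb R^k$ is *realizable on* $Y\subseteq X$ if there is a set $\mathcal P$ of probability measures supported in $Y$ with $v_j=\mathcal P^*(A_j)$ for all $j$. The *core* of $v$ is the polytope of probability measures $\mu$ on $X$ such that
$$\delta_j(\mu):=\mu(A_j)-v_j\le0\quad\text{for all }j.$$
The *tight set* of $\mu$ is $\{j:\delta_j(\mu)=0\}$. By compactness, $v$ is realizable on $Y$ iff every $j$ is tight for some core measure supported in $Y$. In particular, the vectors realizable on $Y$ form a projection of a polytope, and hence a polytope.

One might choose a separate measure for each event, each using $k+1$ states. This is wasteful, since a vertex of the core that uses many states is tight for many events.

**Lemma 2.1:** *If $v$ is realizable on $X$, then its core has vertices $\mu_1,\dots,\mu_r$, with tight sets $T_i$ and supports $S_i$, such that*

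(a) *the $T_i$ cover $[k]$, and each $R_i=T_i\setminus\bigcup_{j\ne i}T_j$ is nonempty;*

(b) *no core measure has a tight set that strictly contains some $T_i$;*

(c) *the indicator functions of $X$ and of the $A_j$ with $j\in T_i$, restricted to $S_i$, span $\mathbb R^{S_i}$.*

*Consequently $r\le k$ and*
$$|S_i|\le|T_i|+1\le k+1-\sum_{j\ne i}|R_j|\le k-r+2.\tag{1}$$

**Proof:** The inclusion-maximal tight sets of core measures cover $[k]$. Let $T_1,\dots,T_r$ be a minimal subcover. The core measures tight on $T_i$ form a nonempty face. Let $\mu_i$ be a vertex of this face. By maximality, its tight set is exactly $T_i$. This gives (a) and (b).

If (c) failed, some nonzero signed measure on $S_i$ would vanish on $X$ and on every $A_j$ with $j\in T_i$. Adding or subtracting a small multiple of it would keep $\mu_i$ in the core, so $\mu_i$ would not be a vertex. ∎

The lemma gives $r(k-r+2)$ states. To get the exact bound we must save one more state per measure.

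**Theorem 2.2:** *If $k\ge3$, every vector realizable on $X$ is realizable on a subset of at most $\lfloor(k+1)^2/4\rfloor$ states.*

**Proof:** Apply Lemma 2.1. If $r=1$, then $k+1$ states suffice, which is within the bound. So let $r\ge2$ and $s=k-r+1$. Since $rs\le\lfloor(k+1)^2/4\rfloor$, it is enough to use $rs$ states. We may assume that $\sum_i|S_i|>rs$.

We use the following operation, which we call *pushing* $\mu_i$. Suppose that $|S_i|=|T_i|+1$ and $R_i=\{a\}$. The functions in (c) are then a basis. Hence there is a signed measure $\sigma$ on $S_i$ with $\sigma(X)=0$, $\sigma(A_a)=1$, and $\sigma(A_t)=0$ for $t\in T_i\setminus\{a\}$. Let $\nu_i=\mu_i+\lambda\sigma$, where $\lambda$ is as large as possible subject to $\nu_i\ge0$ and $\delta_t(\nu_i)\le0$ for all $t\ne a$. Then $0<\lambda<\infty$ and $\delta_a(\nu_i)>0$.

Suppose that $\delta_t(\nu_i)=0$ for some $t\notin T_i$, say $t\in T_j$. Since $\delta_a(\mu_j)<0$, some mixture of $\nu_i$ and $\mu_j$ is a core measure tight on
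$$(T_i\cap T_j)\cup\{a,t\}.\tag{2}$$
In both cases below, this contradicts (b). Thus $\delta_t(\nu_i)<0$ for all $t\notin T_i$, and by the choice of $\lambda$, the support of $\nu_i$ is a proper subset of $S_i$.

Let $G=[k]\setminus\bigcup_iR_i$.

*Case 1: some $R_i$, say $R_1$, has at least two elements.* By (1), $|S_1|\le s+1$ and $|S_j|\le s$ for $j\ge2$. All of these must be equalities. It follows from (1) that $|R_j|=1$ for $j\ge2$, and that $T_i=G\cup R_i$ and $|S_i|=|T_i|+1$ for all $i$.

Push $\mu_2$. The set (2) would be $T_2\cup\{t\}$, contrary to (b), so $\nu_2$ uses at most $s-1$ states. Some mixture of $\nu_2$ and $\mu_1$ is a core measure tight on $T_2$. Hence $v$ is realizable on the union of the supports of $\mu_1,\nu_2,\mu_3,\dots,\mu_r$, which has at most $rs$ states.

*Case 2: every $R_i$ is a singleton.* Renumber the events so that $R_i=\{i\}$. Call $i$ *large* if $|S_i|=s+1$. Some $i$ is large, and each large $i$ has $T_i=G\cup\{i\}$ and $|S_i|=|T_i|+1$.

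Push each large $\mu_i$. The set (2) would be $T_j\cup\{i\}$, contrary to (b), so $\nu_i$ uses at most $s$ states. Let $Y$ be the union of the supports of these $\nu_i$ and of the remaining $\mu_j$. Then $|Y|\le rs$.

If $Y$ supports a core measure $\rho$, then for each large $i$, some mixture of $\rho$ and $\nu_i$ is a core measure tight at $i$. It remains to find such a $\rho$, and to make each element of $G$ tight.

If only one index $i$ is large, take $\rho=\mu_j$ for any $j\ne i$. The sets $T_j$ with $j\ne i$ cover $G$, since $R_i=\{i\}$.

If two indices $i\ne j$ are large, let $\rho$ be the mixture of $\nu_i$ and $\nu_j$ with $\delta_i(\rho)=0$. It is tight on $T_i\supseteq G$, and $\delta_t(\rho)\le0$ for $t\ne j$. If $\delta_j(\rho)>0$, some mixture of $\rho$ and $\mu_i$ would be a core measure tight on $T_i\cup\{j\}$, contrary to (b). So $\rho$ is in the core, as required. ∎

The marbles give $\lfloor k^2/4\rfloor$ states. A refinement of that example closes the gap.

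**Proposition 2.3:** *For every $k\ge12$ there are a set $X$ of size $\lfloor(k+1)^2/4\rfloor$, events $A_1,\dots,A_k$, and a rational vector that is realizable on $X$ but on no proper subset.*

**Proof:** Let $m=\lfloor k/2\rfloor\ge6$ and $r=\lceil k/2\rceil$. Choose distinct three-element sets $I_1,\dots,I_r\subseteq[m]$. The set $X$ consists of $r$ disjoint blocks of $m+1$ states, so it has the required size. Each state is labeled by a subset of $[m]$.

Block $i$ has $m$ *ordinary* states, labeled by the $m-3$ singletons outside $I_i$ and the three pairs inside $I_i$. It also has one *special* state, labeled by $[m]\setminus I_i$. Each $j\in[m]$ occurs in exactly two labels of each block.

For $i\le r$, let $A_i$ consist of the ordinary states of block $i$. For $j\le m$, let $A_{r+j}$ consist of the states whose label omits $j$. The uniform measures on the $r$ blocks realize
$$v_i=\frac m{m+1},\qquad v_{r+j}=\frac{m-1}{m+1}.$$
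It suffices to show that a core measure $\mu$ tight at $i\le r$ must be uniform on block $i$.

Give the elements of $I_i$ weight 1 and the other elements of $[m]$ weight 2. Let $W(x)$ be the total weight of the label of $x$. Under $\mu$, each $j$ occurs in the label with probability at least $2/(m+1)$. Hence
$$E_\mu W\ge\frac{2(2m-3)}{m+1}.$$
On $A_i$ we have $W=2$. Outside $A_i$, the unique maximum of $W$ is $2m-6$, at the special state of block $i$. Indeed, ordinary states have weight at most 4, and every other special label has $m-3$ elements and meets $I_i$. Since $\mu(A_i)=m/(m+1)$,
$$E_\mu W\le\frac{2m+(2m-6)}{m+1}.$$

The two bounds coincide. Therefore $\mu$ is supported in block $i$, its special state has mass $1/(m+1)$, and each $j$ occurs with probability exactly $2/(m+1)$. The equations for $j\notin I_i$ give each singleton mass $1/(m+1)$. The three equations for $j\in I_i$ do the same for the pairs. ∎

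## 3 THE LOGIC

We use the language of [Halpern and Pucella 2001], with integer coefficients. A *likelihood formula* is a Boolean combination of inequalities
$$\theta_1l(\varphi_1)+\dots+\theta_tl(\varphi_t)\ge\alpha,$$
where the $\varphi_i$ are propositional. A *structure* $(\Omega,\Sigma,\mathcal P,\pi)$ has a set $\Omega$ of states, a nonempty set $\mathcal P$ of probability measures on an algebra $\Sigma$, and a truth assignment $\pi(x)$ for each state $x$. Primitive propositions must define measurable sets. The value of $l(\varphi)$ is the upper probability of the set where $\varphi$ holds. A *model* of $f$ is a structure in which $f$ is true.

We measure a formula $f$ in four ways.

- $|f|$ is its number of symbols, with each primitive proposition and each coefficient counted once per occurrence.
- $\|f\|$ is the largest binary length of the absolute value of an integer in $f$.
- $k(f)$, the *number of events*, is the number of distinct $\varphi$ such that $l(\varphi)$ occurs in $f$.
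- $c(f)$ is the least positive integer bounding the absolute values of the coefficients $\theta_i$, after repeated terms in each inequality are collected.

Thus $k(f)\le|f|$ and $c(f)\le|f|2^{\|f\|}$.

Section 2 applies directly to the logic. Given $f$, let $X$ be the set of truth assignments to its primitive propositions. The measures of any model can be pushed forward to $X$, so the values of the terms $l(\varphi)$ form a realizable vector. If this vector is realizable on $Y\subseteq X$, then $f$ has a model with state space $Y$.

Conversely, suppose we are given a finite set $X$. Fix a map onto $X$ from the truth assignments to sufficiently many primitive propositions. For $A\subseteq X$, write $l(A)$ for $l(\varphi)$, where $\varphi$ defines the preimage of $A$. In any structure, the values $l(A_j)$ form a vector realizable on the image of $\Omega$ in $X$, and every realizable vector arises from a structure. Theorem 2.2 and Proposition 2.3, the latter applied through the formula $\bigwedge_j l(A_j)=v_j$ with denominators cleared, now give the following.

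**Theorem 3.1:** *Every satisfiable formula with $k\ge3$ events has a model with at most $\lfloor(k+1)^2/4\rfloor$ states. For every $k\ge12$, some satisfiable formula with $k$ events has no model with fewer states.*

## 4 PRECISION

We next ask how large the denominators in a model must be. The upper bound comes from Cramer's rule, as in [Fagin, Halpern, and Megiddo 1990] and [Halpern and Pucella 2001]. There are two savings. Lemma 2.1 reduces the number of unknowns, and only $k+1$ rows of the linear system can contain coefficients of $f$.

**Theorem 4.1:** *Let $f$ be satisfiable, with $k=k(f)\ge3$ and $c=c(f)$. Then $f$ has a model with at most $k$ measures, at most $\lfloor(k+1)^2/4\rfloor$ states, and at most $(k+2)^2/4$ nonzero values $\mu(x)$. These values have a common denominator $D$ satisfying*
$$\log D\le\frac{k^2}8\log\frac k8+(k+1)\log c+O\!\left(\frac{k^2}{\log k}\right).$$

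**Proof:** Take the model given by Theorem 3.1. Let $X$ be its state space, and let $U$ be the polytope of vectors realizable on $X$. Fixing the truth value that each inequality of $f$ has in this model gives a system of weak and strict inequalities in $v\in\mathbb R^k$. Replace each strict inequality $\theta\cdot v>\alpha$ by $\theta\cdot v\ge\alpha+\tau$, and add $0\le\tau\le1$. Call the resulting system $\mathcal S$.

Let $K$ be the polytope of solutions $(v,\tau)$ of $\mathcal S$ with $v\in U$. Choose a vertex of $K$ maximizing $\tau$, so that $\tau>0$. Apply Lemma 2.1 to its component $v$. The measures $\mu_1,\dots,\mu_r$ form a model of $f$. With $s=k-r+2$, they have at most $rs\le(k+2)^2/4$ nonzero values.

Regard $v$, $\tau$, and the $\mu_i(x)$ for $x\in S_i$ as unknowns. Consider the tight constraints of $\mathcal S$, taken as equations, together with
$$\mu_i(X)=1,\qquad \mu_i(A_j)-v_j=0\quad(j\in T_i).\tag{3}$$
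This system has a unique solution. To see this, take a solution of the homogeneous system, and move a small distance along it in either direction. The $\mu_i$ remain probability measures, $v_j=\max_i\mu_i(A_j)$ remains true, and $(v,\tau)$ remains in $K$. Since we are at a vertex, $(v,\tau)$ does not move. By Lemma 2.1(c), neither do the $\mu_i$.

For each $i$, choose $|S_i|$ of the equations (3), including $\mu_i(X)=1$, that are independent on the unknowns $\mu_i(x)$. Complete these to a nonsingular square system with $k+1$ further equations. The absolute value $D$ of its determinant is a common denominator of the solution.

Each of the $k+1$ further rows has Euclidean length at most $c\sqrt{k+2}$. Among the rows chosen for $i$, subtract half of the row for $\mu_i(X)=1$ from each of the others. Each resulting row has length $\frac12\sqrt{|S_i|+4}$. Hadamard's inequality gives
$$D\le(c\sqrt{k+2})^{k+1}\,2^r\left(\frac{s+4}4\right)^{rs/2}.$$

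Put $\kappa=k+6$ and $\Lambda=\log(\kappa/8)$. Write $s+4=(\frac12+y)\kappa$, so that $r=(\frac12-y)\kappa$. Since $\log(1+2y)\le3|y|$,
$$\frac{rs}2\log\frac{s+4}4\le\frac{\kappa^2}2\left(\frac14-y^2\right)(\Lambda+3|y|)\le\frac{\kappa^2}2\left(\frac\Lambda4+\frac1\Lambda\right).$$
The bound follows. ∎

To match this bound, we need about $k/2$ measures, each producing a fraction with a nearly maximal denominator while using only one event of its own. The other events must be shared. We then arrange for the fractions to cancel almost exactly.

The shared events encode an integer vector with very large entries that is determined, up to scaling, by equations with coefficients 0 and 1. Such vectors, with entries $n^{(1/2+o(1))n}$ in dimension $n$, go back to Håstad [1994] and Alon and Vu [1997]; see also [Ziegler 2000]. We need a precise estimate in every large dimension and some additional arithmetic properties, so we include a construction. Write $w(S)=\sum_{j\in S}w_j$, and call these numbers the *subset sums* of $w$.

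**Lemma 4.2:** *For all sufficiently large $n$ there are a vector $w\in\mathbb Z^m$, with $m\le n$ and $w_1=N>0$, and an integer $d=O(\log n)$ such that*

(a) *$w([m])=0$, and the indicator vectors of the sets $S$ with $w(S)=0$ span $w^\perp$;*

(b) *$\log N\ge\frac n2\log\frac n4-O(n/\log n)$;*

(c) *$N,N+1,\dots,N+n-1$ are subset sums;*

(d) *every integer $a$ with $|a|\le N$ equals $\sum_{t=0}^{d-1}2^ts_t$ for some subset sums $s_t$ with $|s_t|\le N/2$.*

**Proof:** We use two standard facts. First, the number of primes $q\le x$ with $q\equiv1\pmod4$ is $\frac12\operatorname{li}(x)+O(x/\log^4x)$ [Davenport 2000]. We can therefore choose such a prime with
$$n-2n/\log^2n\le q\le n-n/\log^2n.$$
Second, let $\Gamma$ be the adjacency matrix of the Paley graph, which joins two elements of $\mathbb Z_q$ when their difference is a nonzero square. Then $\Gamma$ is symmetric, its eigenvalues are $(q-1)/2$ and $(-1\pm\sqrt q)/2$, and $\Gamma^2+\Gamma=\beta(I+J)$. Here $\beta=(q-1)/4$ and $J$ is the all-ones matrix [Godsil and Royle 2001].

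*Step 1: a partial basis of large volume.* Let $P$ be the permutation matrix of translation by a nonsquare. It commutes with $\Gamma$, and $F=\Gamma+P$ has entries 0 and 1. Every singular value of $F$ is at least $(\sqrt q-3)/2$. Hence
$$|\det F|\ge V:=\left(\frac{\sqrt q-3}2\right)^q,\qquad\log V=\frac n2\log\frac n4-O\!\left(\frac n{\log n}\right).$$

Let $z$ be a standard unit vector. Form $B$ by appending the columns $z$, $Pz$, and $\mathbf 1$ to $F$. We have
$$F(\Gamma+I-P)=\beta I+\beta J+P-P^2.$$
Applying this identity to $z,Pz,P^2z,\dots$ shows inductively that every $P^tz$ is an integer combination of columns of $B$. So $B$ maps $\mathbb Z^{q+3}$ onto $\mathbb Z^q$. Its rows $b_1,\dots,b_q$ are therefore part of a basis of $\mathbb Z^{q+3}$. By the Cauchy–Binet formula, they span a parallelepiped of volume at least $V$.

*Step 2: two more basis vectors.* Suppose that $b_1,\dots,b_j$ are part of a basis, where $j\in\{q,q+1\}$. Project $\mathbb Z^{q+3}$ onto the orthogonal complement of their span. The image is a lattice of rank at least 2, generated by vectors of length at most 1.

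Let $y_1$ be a shortest nonzero vector of this lattice, and let $y_2$ be a shortest vector independent of $y_1$. Both have length at most 1. They generate all lattice points in their plane, since otherwise a nonzero lattice vector $\theta_1y_1+\theta_2y_2$ with $|\theta_1|,|\theta_2|\le\frac12$ would contradict their choice. Thus $y_2+ty_1$ is primitive for every integer $t$, and one such vector $y$ has length in $[1,2]$.

Lift $y$ to an integer vector
$$b_{j+1}=y+\sum_{i\le j}\theta_ib_i,$$
subtracting integer multiples of the $b_i$ so that $|\theta_i|\le\frac12$. The longer list is again part of a basis, and its volume has not decreased.

After doing this twice, we have $b_1,\dots,b_{q+2}$, whose lengths sum to $O(n^{3/2})$. Define the integer vector $u$ by $u\cdot x=\det(b_1,\dots,b_{q+2},x)$. It is orthogonal to every $b_i$, its Euclidean length $|u|$ is at least $V$, and $u\cdot x$ takes every integer value on $\mathbb Z^{q+3}$.

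*Step 3: representing integers.* Form $u'$ by appending $-\sum_ju_j$ to $u$, and let $N=\sum_j|u'_j|$. Then $V\le N\le2\sqrt{q+3}\,|u|$, which gives (b). Every subset sum of $u'$ has absolute value at most $N/2$.

Given an integer $a$ with $|a|\le N$, choose an integer vector $x$ with $u\cdot x=a$. By subtracting integer multiples of the $b_i$, we may assume that
$$x=\frac{a\,u}{|u|^2}+\sum_i\theta_ib_i,\qquad|\theta_i|\le\tfrac12.$$
The entries of $x$ are then $O(n^{3/2})$. Append a zero to $x$, and add a common integer of size $O(n^{3/2})$ to all entries to make them nonnegative. The product with $u'$ is still $a$. Expanding the entries in binary gives (d) for $u'$, and hence for any vector that contains the entries of $u'$.

*Step 4: equations with coefficients 0 and 1.* Start with the system $B\xi=0$. We may repeatedly introduce a new variable $\xi'$ with an equation $\xi'+\sum_{j\in S}\xi_j=0$, where $S$ is a set of existing variables. A bounded number of these operations can negate, copy, or double a variable, or sum a set of variables. By Horner's rule, $O(\log n)$ operations produce a variable equal to $x\cdot\xi$, for any integer vector $x$ with entries $O(n^{3/2})$.

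Do this for $b_{q+1}$ and $b_{q+2}$, and add equations setting the two resulting variables to zero. The solution space is now the line determined by $\xi=u$. Using Step 3 and doubling, add variables whose values at $\xi=u$ are $-\sum_ju_j$, $N$, and $1,2,4,\dots,2^{\lceil\log n\rceil}$. Finally, add a variable equal to minus the sum of all the others.

Let $w$ be the solution extending $u$, reordered so that $w_1=N$. It has $q+O(\log n)\le n$ entries and satisfies (c). All equations have coefficients 0 and 1, and their solution space is $\mathbb Rw$. This gives (a). ∎

**Theorem 4.3:** *For all sufficiently large $k$ there is a satisfiable formula $f$, with $k(f)\le k$, $c(f)\le2$, and all coefficients in $\{0,\pm1,\pm2\}$, such that every model of $f$ has $l(p)>0$ and*
$$\log\frac1{l(p)}\ge\frac{k^2}8\log\frac k8-O\!\left(\frac{k^2}{\log k}\right).$$

**Proof:** Take $w$, $N$, and $d$ from Lemma 4.2, for an $n$ to be chosen at the end. Put $N_i=N+i$ for $0\le i<n$. The cancellation comes from the partial fraction identity
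$$\eta:=\sum_{i=0}^{n-1}\frac{(-1)^i\binom{n-1}i}{N_i}=\frac{(n-1)!}{N_0N_1\cdots N_{n-1}},\qquad0<\eta\le\left(\frac nN\right)^n.$$

Choose $a_i$ so that $N-a_i$ is the least nonnegative residue of $(-1)^i\binom{n-1}i$ modulo $N_i$. Then $|a_i|\le N$, so we can write $a_i=\sum_{t<d}2^ts_{i,t}$ as in Lemma 4.2(d). Set
$$\lambda_i=2^d-1+\frac{N-a_i}{N_i}.$$
Then $\sum_i\lambda_i=K+\eta$ for an integer $K$ with $0\le K<n2^d$. Let $d'=d+\lceil\log n\rceil$, and write $K=\sum_{t<d'}K_t2^t$ in binary.

*The events.* Each state $x$ of our space has a label $S(x)\subseteq[m]$. Put $h(x)=w(S(x))$. There are three kinds of states:

- a set $Z$ containing one state for each label $S$ with $w(S)=0$;
- for each $i$, a state $x_i$ with $h(x_i)=N_i$;
- for each $i$ and each $t<d$, a state $x_{i,t}$ with $h(x_{i,t})=s_{i,t}$.

Let $A_i=\{x_i\}\cup\{x_{i,t}:t<d\}$ and $E_t=\{x_{i,t}:i<n\}$. Let $Q_j$ be $\{x:j\in S(x)\}$ if $w_j\ge0$, and the complement of this set otherwise. Since $w([m])=0$,
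$$h=\sum_j|w_j|\left(1_{Q_j}-\tfrac12\right).\tag{4}$$

*The formula.* Using fresh primitive propositions $p,p_0,\dots,p_{d'}$, let $f$ be the conjunction of
$$\begin{gathered}
l(p_{t+1})=2l(p_t)\quad(t<d'),\qquad l(E_t)=l(p_t)\quad(t<d),\\
2l(Q_1)=1+l(p_1),\qquad2l(Q_j)=1\quad(j>1),\\
l(p)=\sum_il(A_i)-\sum_tK_t\,l(p_t),\qquad l(p)>0.
\end{gathered}$$

*Every model has $l(p)\le\eta$.* Let $\epsilon=l(p_0)$, and let $\mu$ be any measure of the model. Then $\mu(E_t)\le2^t\epsilon$, and (4) gives $E_\mu h\le N\epsilon$. For each $i$ we have the pointwise inequality
$$N_i1_{A_i}\le h+\sum_{t<d}(N_i-s_{i,t})1_{E_t}.$$
It is an equality on $A_i$ and on $Z$. At the other states the right side is nonnegative, because $|s_{j,t}|\le N/2$ for all $j$ and $t$. The coefficients $N_i-s_{i,t}$ are positive, so taking expectations gives $\mu(A_i)\le\lambda_i\epsilon$. Hence
$$l(p)\le(K+\eta)\epsilon-K\epsilon\le\eta.$$

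*The formula is satisfiable.* Put $\chi(x)=1_{S(x)}-\frac12\mathbf 1\in\mathbb R^m$, so that $h(x)=w\cdot\chi(x)$. By Lemma 4.2(a), the set $\chi(Z)$ is symmetric about 0 and spans $w^\perp$. Its convex hull therefore contains a neighborhood of 0 in $w^\perp$.

For small $\epsilon>0$, we build a measure $\mu_i$. Give $x_{i,t}$ mass $2^t\epsilon$, and give $x_i$ mass $\epsilon(N-a_i)/N_i$. These masses total $\lambda_i\epsilon$. They contribute a vector $\epsilon y_i$ to the expectation of $\chi$, where $y_i$ does not depend on $\epsilon$ and
$$w\cdot y_i=a_i+(N-a_i)=N.$$
Let $\mathbf e=(1,0,\dots,0)$. The vector $\epsilon(\mathbf e-y_i)/(1-\lambda_i\epsilon)$ lies in $w^\perp$ and tends to 0 with $\epsilon$. So for one sufficiently small $\epsilon$ and every $i$, the remaining mass can be spread over $Z$ to make $E_{\mu_i}\chi=\epsilon\mathbf e$.

Every $\mu_i$ now gives the $Q_j$ and the $E_t$ their required values. Also $\mu_i(A_i)=\lambda_i\epsilon$, and $\mu_i(A_j)=0$ for $j\ne i$. Taking $\epsilon\le2^{-d'}$, extend each measure by independent coins that give $p_t$ probability $2^t\epsilon$ and $p$ probability $\eta\epsilon$. The result is a model of $f$.

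Finally, $k(f)\le2n+O(\log n)$, so we may take $n=k/2-O(\log k)$. By Lemma 4.2(b),
$$\log\frac1\eta\ge n\log N-n\log n\ge\frac{k^2}8\log\frac k8-O\!\left(\frac{k^2}{\log k}\right).\qquad∎$$

In a finite rational model of this formula, some $\mu(x)$ lies in $(0,\eta]$ and so has denominator at least $1/\eta$. Thus, for every fixed $c\ge2$, Theorem 4.1 is optimal up to its error term. This holds even if each probability is allowed its own denominator.

## 5 THE SIZE OF SMALLEST MODELS

The formulas above mention few events, but the propositional formulas defining those events may be long. To get lower bounds in terms of $|f|$, we need a linear system with a short description. We use a Hadamard matrix twice to force a geometric progression, and then pass the output of one measure to the next.

We first observe that a short formula can impose an equation on every measure in a model. Reserve a primitive proposition $z$. For propositional formulas $\varphi$ and $\psi$ not containing $z$, let
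$$\gamma_{\varphi,\psi}=(\varphi\wedge\neg\psi)\vee((\varphi\Leftrightarrow\psi)\wedge z).$$
Let $\varphi\approx\psi$ be the conjunction of $2l(\gamma)\le1$ and $2l(\neg\gamma)\le1$, for both $\gamma=\gamma_{\varphi,\psi}$ and $\gamma=\gamma_{\psi,\varphi}$. It says that every measure gives these two events probability $\frac12$. Since
$$\mu(\gamma_{\varphi,\psi})-\mu(\gamma_{\psi,\varphi})=\mu(\varphi)-\mu(\psi),$$
it implies that $\mu(\varphi)=\mu(\psi)$ for all $\mu\in\mathcal P$. The converse holds if, under each measure, $z$ is a fair coin independent of the other propositions.

**Theorem 5.1:** *Let $n\ge4$ be a power of 2, let $C\ge2$ be an integer, and put $R=(n/2)^{n-1}$. There is a satisfiable formula $f_{n,C}$ of length $O(n)$, with coefficients at most $C$ in absolute value, such that in every model*

(a) *there are at least $n$ measures;*

(b) *$0<l(p)\le(CR)^{-n}$;*

(c) *there are $n^2$ pairwise disjoint events, each with upper probability $l(p)$.*

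**Proof:** Let $n=2^d$, and identify $0,\dots,n-1$ with binary strings of length $d$. Propositions $a_1,\dots,a_d$ encode a number called the *stage*, and $b_1,\dots,b_d$ encode a number called the *index*.

For every binary string $\sigma$ of length at most $d$, introduce propositions $g_\sigma$, $e_\sigma$, and $h_\sigma$. We also use propositions $\mathsf x,\mathsf y,\mathsf u,p$. Let $\Delta$ say that $\mathsf x$ and $\mathsf y$ are not both true, that $g_\sigma\wedge e_\sigma\wedge\neg h_\sigma$ holds for the empty string, and that, for each $\sigma$ of length $j-1<d$,
$$\begin{aligned}
g_{\sigma0}&\Leftrightarrow(g_\sigma\wedge\neg a_j),&g_{\sigma1}&\Leftrightarrow(g_\sigma\wedge a_j),\\
e_{\sigma0}&\Leftrightarrow(e_\sigma\wedge\neg b_j),&e_{\sigma1}&\Leftrightarrow(e_\sigma\wedge b_j),\\
h_{\sigma0}&\Leftrightarrow h_\sigma,&h_{\sigma1}&\Leftrightarrow\neg(h_\sigma\Leftrightarrow b_j).
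\end{aligned}$$
Then $\Delta$ has length $O(n)$. From now on, subscripts are strings of full length. Where $\Delta$ holds, $g_i$ says that the stage is $i$, $e_s$ says that the index is $s$, and $h_s$ says that the inner product of $s$ with the index is odd.

Put $\psi_i=g_i\wedge\mathsf x\wedge e_0$ for $i<n$, and $\psi_n=p$. Let $f_{n,C}$ be the conjunction of the following, for $0\le i,s<n$ and $1\le t<n$.

**F1.** $l(\neg\Delta)=0$ and $l(g_i)=1$.

**F2.** $(\mathsf y\wedge e_s)\approx(\mathsf x\wedge h_s)$.

**F3.** $(\mathsf y\wedge h_t)\approx((\mathsf y\wedge\neg h_t)\vee(\mathsf x\wedge e_{t-1}))$.

**F4.** $l(g_i\wedge\neg(\mathsf x\wedge e_{n-1}))+C\,l(\psi_{i+1})\le1$.

**F5.** $(\mathsf u\wedge e_s)\approx p$, $\;l(p)+l(\neg p)=1$, and $l(p)>0$.

The formula $\Delta$ is written once, and the other $O(n)$ conjuncts have bounded length.

Consider a measure $\mu$ in a model. Put $x_t=\mu(\mathsf x\wedge e_t)$, $y_s=\mu(\mathsf y\wedge e_s)$, and $H_{st}=(-1)^{\langle s,t\rangle}$. Then **F2** says that
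$$y_s=\sum_j\tfrac12(1-H_{sj})x_j.\tag{5}$$
We have $H^2=nI$, and every row of $H$ other than row 0 sums to zero. So for $t\ne0$, equation (5) implies
$$\mu(\mathsf y\wedge h_t)-\mu(\mathsf y\wedge\neg h_t)=-\sum_sH_{ts}y_s=\frac n2x_t.$$
Given (5), the equation in **F3** is therefore equivalent to $x_{t-1}=\frac n2x_t$. Thus $x_{n-1}=x_0/R$ for every measure in the model.

Let $\epsilon_i=l(\psi_i)$. Since $x_0\le\epsilon_i+1-\mu(g_i)$, condition **F4** gives
$$\mu(g_i)\le1-C\epsilon_{i+1}+x_{n-1}\le1-C\epsilon_{i+1}+\frac{\epsilon_i+1-\mu(g_i)}R.$$
By **F1**, $\mu(g_i)$ can be taken arbitrarily close to 1. Hence $\epsilon_{i+1}\le\epsilon_i/(CR)$, which proves (b).

By **F5**, every measure gives each $\mathsf u\wedge e_s$ probability exactly $l(p)$. Letting $\mu(g_i)$ approach 1 again, we see that $\Delta\wedge g_i\wedge\mathsf u\wedge e_s$ has upper probability $l(p)$. These $n^2$ events are disjoint, which proves (c). Each of the $n$ disjoint events $\Delta\wedge g_i$ needs a measure that gives it probability more than $\frac12$, which proves (a).

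It remains to exhibit a model. Set $\epsilon_i=(CR)^{-i}/(4n)$ for $0\le i\le n$. For $i<n$, we define a measure $\mu_i$ on the assignments that satisfy $\Delta$, have stage $i$, make at most one of $\mathsf x,\mathsf y,\mathsf u$ true, and make $p$ equivalent to $\mathsf u\wedge e_0$. For every index $s$, give

- $\mathsf x\wedge e_s$ the mass $x_s=(2/n)^s\epsilon_i$;
- $\mathsf y\wedge e_s$ the mass $y_s$ specified by (5);
- $\mathsf u\wedge e_s$ the mass $\epsilon_n$.

These masses total at most $(3n+2)\epsilon_0<1$. Put the remaining mass where $\mathsf x,\mathsf y,\mathsf u$ are all false, and let $z$ be an independent fair coin. Then **F1**, **F2**, and **F5** hold by construction, and **F3** holds by the calculation above. The left side of **F4** is $1-\epsilon_i/R+C\epsilon_{i+1}=1$. ∎

We can now state the optimal form of the small-model theorem. The *size* of a rational number is the total binary length of its numerator and denominator. In the next statement, models are finite and rational, and all subsets are measurable.

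**Corollary 5.2:** *Let $L$ be sufficiently large and let $B\ge2$. Among satisfiable formulas with $|f|\le L$ and $\|f\|\le B$, the worst-case requirements on a model are as follows.*

| Quantity | Requirement |
|---|---|
| Number of measures | $\Theta(L)$ |
| Number of states | $\Theta(L^2)$ |
| Largest size of a value $\mu(x)$ | $\Theta(L^2\log L+LB)$ |
| Total size of the nonzero values $\mu(x)$ | $\Theta(L^4\log L+L^3B)$ |

*Each such formula has one model meeting all four upper bounds, and one formula forces all four lower bounds.*

**Proof:** The upper bounds follow from Theorem 4.1, with dummy events added if $k(f)<3$. For the lower bounds, use $f_{n,C}$ with $n=\Theta(L)$ and $C=2^{B-1}$. Each of the $n^2$ events in Theorem 5.1(c) contains a state $x$ with $0<\mu(x)\le(CR)^{-n}$ for some $\mu$. Such a value has size at least $n\log(CR)=\Omega(n^2\log n+nB)$. ∎

The same formulas show the cost of eliminating upper probabilities. Suppose that $l(p)$ occurs in $f$. Call a formula $g$, interpreted over a single probability measure, a *translation* of $f$ if $l(p)$ takes the same set of values in the models of $g$ as in the models of $f$. The formula $g$ may use new primitive propositions.

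**Corollary 5.3:** *Every formula $f$ containing $l(p)$ has a translation of length $O(|f|^2)$ that uses only the coefficients of $f$ and $0,\pm1$. Every translation $g$ of $f_{n,2}$ with $\|g\|=O(\log n)$ has length $\Omega(n^2)$.*

**Proof:** Let $\varphi_1=p,\varphi_2,\dots,\varphi_k$ be the events of $f$. Take $k$ disjoint copies of the primitive propositions, the first being the original, and write $\varphi^{(i)}$ for $\varphi$ in copy $i$. Replace each $l(\varphi_j)$ in $f$ by $l(\varphi_j^{(j)})$, and add $l(\varphi_j^{(i)})\le l(\varphi_j^{(j)})$ for all $i,j$. The result has length $O(k|f|)$. The $k$ marginals of any model of it form a model of $f$. Conversely, given a model of $f$, take a product of $k$ core measures, the $j$th of which is tight at $j$. Both constructions preserve the value of $l(p)$.

For the lower bound, apply to $g$ the small-model theorem of Fagin, Halpern, and Megiddo stated in Section 1. By Theorem 5.1(b), some state of the resulting model has probability in $(0,R^{-n}]$. Hence $|g|(\|g\|+\log|g|)=\Omega(n^2\log n)$, and the claim follows. ∎

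## 6 CONCLUSION

In Halpern and Pucella's small-model theorem, the dependence on the coefficients can be reduced by a factor of $|f|$, and every other term has the right order. Although satisfiability is NP-complete for both probability and upper probability, the second logic can be quadratically more succinct, in the sense of Corollary 5.3. All of our lower bounds exploit the same feature: some events call for separate measures, while the others constrain all of those measures at once. Dividing the $k$ events about equally between these two roles accounts for the factor $k^2/4$ in both the number of states and the precision.

Two questions remain. We have not determined the exact number of states for every $k<12$. We also do not know the leading constant in the precision bound when $\log c(f)$ is of order $k\log k$, where the two main terms of Theorem 4.1 are comparable.
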